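\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}

\title{Cyclic Coordinate Updates for Fixed-Point Problems:\\
A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed point of a nonexpansive operator on a product of Hilbert spaces can
be computed by updating one block at a time. Chow, Wu, and Yin proved that
cyclic updates with step sizes $1/\sqrt{k}$ converge weakly to a fixed point
whenever one exists, however the blocks are ordered in each cycle.

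We give a short, self-contained proof of their theorem. Over a cycle with a
small step size $\alpha$, neither the distance to a solution nor the residual
can grow by more than a factor $1+O(\alpha^3)$. These two facts combine into
one monotone sequence, from which the theorem follows.

The same argument shows that their rate for the smallest residual holds at
the last iterate. Their theorem on fixed step sizes reduces to a three-line
computation.
\end{abstract}

\section{Introduction}\label{sec:intro}
In many large fixed-point problems, one block of the operator costs much less
to evaluate than the whole operator \cite{PWXYY}, so it pays to update the
blocks one at a time. If they are drawn at random, the expected update is a
multiple of the full update, and the analysis can build on this fact
\cite{CP}. If they are visited in cycles, no such identity is available. In
general there is also no objective function whose decrease one could track.

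Chow, Wu, and Yin \cite[Theorem 3.4]{CWY} proved that the cyclic method
converges for every nonexpansive operator with a fixed point. Their proof has
four stages. They bound the difference between a cycle and a full explicit
step by telescoping a product of nonlinear operators (their Lemma 3.1). A
lemma on perturbed recursions then gives a weighted summability of the squared
residuals (their Lemma 3.2). Next, they bound the increments of the residuals
and show by contradiction that the residuals vanish (their Lemma 3.3). They
finish with the demiclosedness principle and Opial's argument.

Peng and Xu \cite{PX} later relaxed the condition on the step
sizes.\footnote{We cite \cite{PX} from memory and have not been able to consult
its text. We claim no novelty for the range of step sizes in
Theorem~\ref{thm:main}.}
One can also replace the last two stages by a general theorem on fixed-point
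iterations with summable errors \cite{Com,BCP}. This only moves the work into
the cited theorem. The first two stages are still needed, because the error of
a cycle carries a factor $\alpha_k^2=1/k$, which is not summable.

The closest work in technique is that of Song and Diakonikolas \cite{SD}. To
analyze a different cyclic method, which uses extrapolation, they compare the
blocks evaluated during a cycle with the operator at the \emph{end} of the
cycle. We apply their comparison to the plain cyclic method.

\subsection{Problem formulation}
Let $\cH=\cH_1\times\cdots\times\cH_m$ be a product of nonzero real Hilbert
spaces, with $\|x\|^2=\sum_i\|x_i\|^2$. We look for a zero of an operator
$S:\cH\to\cH$, that is, a fixed point of $I-S$, where $I-S$ is nonexpansive.
Expanding $\|(x-y)-(Sx-Sy)\|^2\le\|x-y\|^2$ shows that nonexpansiveness is the
same as the cocoercivity inequality
\begin{equation}\label{eq:coco}
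  \|Sx-Sy\|^2\le 2\ip{Sx-Sy}{x-y},\qquad \forall x,y\in\cH.
\end{equation}

\subsection{Contributions}
\begin{enumerate}
\item We prove \cite[Theorem 3.4]{CWY} at full strength: in any Hilbert space,
with an arbitrary ordering in each cycle, and for a class of step sizes that
contains $1/\sqrt{k}$ (Theorem~\ref{thm:main}).

The ingredient that we have not seen elsewhere is inequality \eqref{eq:res}.
It says that the residual is monotone up to the \emph{same} factor as the
distance to a solution. A single monotone sequence therefore bounds the
iterates and forces the residual to zero. This removes both lemmas on scalar
sequences and the estimate of the increments. The telescoping of operator
products is replaced by a direct look at each block. The only result from
functional analysis that we use is that a bounded sequence in a Hilbert space
has a weakly convergent subsequence.

\item The other convergence results of \cite{CWY} follow with little extra
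work. The rate $o(1/\sqrt{k})$, proved there for the smallest squared residual
among the first $k$ cycles, holds for the last one
(Corollary~\ref{cor:rate}). We also recover the linear rate for a fixed step
size (Theorem~\ref{thm:fixed}).
\end{enumerate}

\subsection{Algorithm}
Let $S_ix\in\cH$ be the vector whose $i$th block is $(Sx)_i$ and whose other
blocks are zero. The method of \cite{CWY} is the following.

\begin{algorithm}[cyclic coordinate update]\label{alg}
Start from any $x^0\in\cH$. In epoch $k=1,2,\ldots$, take a step size
$\alpha_k>0$ and a permutation $(i_1,\ldots,i_m)$ of $(1,\ldots,m)$, and compute
\[
  y^0=x^{k-1},\qquad
  y^j=y^{j-1}-\alpha_kS_{i_j}y^{j-1}\quad(j=1,\ldots,m),\qquad
  x^k=y^m.
\]
\end{algorithm}

The permutation may change from one epoch to the next by any rule, including
one that depends on the iterates.

\subsection{Organization}
Section~\ref{sec:background} describes the model for the proof and fixes
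notation. All proofs are in Section~\ref{sec:results}, and
Section~\ref{sec:conclusion} sums up.

\section{Background}\label{sec:background}
Our model is the proximal point iteration \cite{Roc},
\begin{equation}\label{eq:ppa}
  x^{k-1}-x^k=\alpha_kSx^k.
\end{equation}
Its classical analysis \cite{BL} applies monotonicity to two pairs of points.
Pairing $x^k$ with a solution shows that the distance to that solution does not
increase. Pairing $x^k$ with $x^{k-1}$ shows that the residual $\|Sx^k\|$ does
not increase. We will use the same two pairs, and combine the results in a
potential that puts a growing weight on the squared residual. Potentials of
this kind are familiar for methods with full updates; see \cite{DW}.

An epoch of Algorithm~\ref{alg} turns out to satisfy \eqref{eq:ppa} with a
relative error of order $\alpha_k$. These errors are not summable, as the
criteria in \cite{Roc} would require. We absorb them instead into the square
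on the left of \eqref{eq:coco}.

\subsection{Notation and preliminaries}
The hypothesis of the main theorem is that of \cite{CWY}.

\begin{assumption}\label{as:S}
The operator $I-S$ is nonexpansive, and $\zer(S):=\{x:Sx=0\}\ne\emptyset$.
\end{assumption}

Let $L$ be the largest of the Lipschitz constants of $S_1,\ldots,S_m$. By
\eqref{eq:coco}, $S$ is $2$-Lipschitz, so $L\le2$. We set
\[
  c:=L\sqrt{m},\qquad
  \theta_k:=1-8c^2\alpha_k^3,\qquad
  A_k:=\sum_{j=1}^k\alpha_j.
\]

\section{Convergence results}\label{sec:results}
Fix an epoch $k$ and abbreviate $\alpha=\alpha_k$ and $s=Sx^k$. Define its
displacement $d$ and its deviation $e$ from \eqref{eq:ppa} by
\begin{equation}\label{eq:de}
  d:=x^{k-1}-x^k=\alpha(s+e).
\end{equation}
Block $i=i_j$ changes only at inner step $j$, so $d_i=\alpha(Sy^{j-1})_i$ and
$e_i=(Sy^{j-1}-Sx^k)_i$. The vector $y^{j-1}-x^k$ is $d$ with the blocks already
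updated set to zero, so its norm is at most $\|d\|$. Hence $\|e_i\|\le L\|d\|$
for every $i$, and
\begin{equation}\label{eq:err}
  \|e\|\le c\|d\|.
\end{equation}
The blocks and their ordering play no further role in the convergence proof.

\begin{lemma}\label{lem:epoch}
Let Assumption~\ref{as:S} hold, let $x^*\in\zer(S)$, and suppose that
$c\alpha_k\le\frac12$. Then
\begin{align}
  \|x^{k-1}-x^*\|^2&\ge\theta_k\|x^k-x^*\|^2+\tfrac12\alpha_k\|Sx^k\|^2,
  \label{eq:dist}\\
  \|Sx^{k-1}\|^2&\ge\theta_k\|Sx^k\|^2.
  \label{eq:res}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:de} and \eqref{eq:err}, $\|e\|\le c\alpha\|s\|+\frac12\|e\|$, and so
$\|e\|\le2c\alpha\|s\|$.

Let $u=x^k-x^*$. For the pair $x^k,x^*$, inequality \eqref{eq:coco} reads
$\|s\|^2\le2\ip{s}{u}$. Therefore
\[
  \|u+d\|^2-\|u\|^2
  \ge2\alpha\ip{s+e}{u}
  \ge\alpha\|s\|^2-4c\alpha^2\|s\|\|u\|
  \ge\tfrac12\alpha\|s\|^2-8c^2\alpha^3\|u\|^2,
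\]
where the last step is $\frac12\alpha(\|s\|-4c\alpha\|u\|)^2\ge0$. This is
\eqref{eq:dist}.

Let $v=Sx^{k-1}-s$. For the pair $x^{k-1},x^k$, inequality \eqref{eq:coco} reads
$\|v\|^2\le2\alpha\ip{v}{s+e}$. Therefore
\[
  \|s+v\|^2-\|s\|^2
  \ge2\ip{v}{s}
  \ge\alpha^{-1}\|v\|^2-2\ip{v}{e}
  \ge-\alpha\|e\|^2
  \ge-4c^2\alpha^3\|s\|^2,
\]
where the third step is $\alpha^{-1}\|v-\alpha e\|^2\ge0$. This implies
\eqref{eq:res}.
\end{proof}

\subsection{Slowly decreasing step sizes}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:S} hold, and let $\alpha_k=1/\sqrt{k}$ or, more generally,
\[
  \sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^3<\infty.
\]
Then the iterates $x^k$ of Algorithm~\ref{alg} converge weakly to a point of
$\zer(S)$.
\end{theorem}

\begin{proof}
Choose $n$ so that $8c^2\sum_{k>n}\alpha_k^3\le\frac12$ and
$c\alpha_k\le\frac12$ for all $k>n$. The products
$w_k:=\theta_{n+1}\cdots\theta_k$, with $w_n:=1$, then decrease to a limit that
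is at least $\frac12$. For $x^*\in\zer(S)$, put
\[
  V_k(x^*):=\|x^k-x^*\|^2+\tfrac12A_k\|Sx^k\|^2.
\]
Add $\frac12A_{k-1}$ times \eqref{eq:res} to \eqref{eq:dist}. Since
$\theta_k\le1$, we get
\[
  V_{k-1}(x^*)\ge\theta_kV_k(x^*),\qquad k>n.
\]
Thus $w_kV_k(x^*)$ is nonincreasing and nonnegative, and so $V_k(x^*)$ has a
finite limit. In particular, $(x^k)$ is bounded and, because $A_k\to\infty$,
$\|Sx^k\|\to0$.

The rest is the classical argument of Browder and Opial \cite{Bro,Opi}, which we
give in full. If a subsequence of $(x^k)$ converges weakly to $z$, then along it
\eqref{eq:coco} gives
\[
  \|Sx^k-Sz\|^2\le2\ip{Sx^k}{x^k-z}-2\ip{Sz}{x^k-z}\to0,
\]
so $Sz=0$. If $z$ and $z'$ are two such limits, then
\[
  V_k(z')-V_k(z)=2\ip{x^k}{z-z'}+\|z'\|^2-\|z\|^2
\]
converges. Comparing its limits along the two subsequences gives
$\ip{z}{z-z'}=\ip{z'}{z-z'}$, that is, $z=z'$. The bounded sequence $(x^k)$
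therefore has exactly one weak subsequential limit, which lies in $\zer(S)$, and
it converges weakly to that point.
\end{proof}

The main theorem is now proved. The remainder of this section derives the
companion results. We begin with the rate, which follows by the usual argument
for monotone summable sequences (cf.\ \cite{DY}).

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, $\|Sx^k\|^2=o(1/A_k)$. In particular,
$\|Sx^k\|^2=o(1/\sqrt{k})$ when $\alpha_k=1/\sqrt{k}$.
\end{corollary}

\begin{proof}
Let $r_k:=w_k\|Sx^k\|^2$ for $k\ge n$, and multiply both inequalities of
Lemma~\ref{lem:epoch} by $w_{k-1}$. The first one telescopes and, as
$w_k\le w_{k-1}$, gives $\sum_{k>n}\alpha_kr_k<\infty$. The second one says that
$r_k$ is nonincreasing. Hence
\[
  A_kr_k\le A_lr_k+\sum_{j>l}\alpha_jr_j,\qquad k>l\ge n.
\]
Let $k\to\infty$, using $r_k\to0$, and then let $l\to\infty$. We obtain
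$A_kr_k\to0$, which suffices because $w_k\ge\frac12$.
\end{proof}

This strengthens \cite[Corollary 3.5]{CWY}, which bounds
$\min_{j\le k}\|Sx^j\|^2$.

\subsection{Fixed step size}
For a constant step size, \cite{CWY} adds the following hypothesis.

\begin{assumption}[quasi-strong monotonicity]\label{as:mu}
For some $\mu>0$, we have $\ip{Sx}{x-x^*}\ge\mu\|x-x^*\|^2$ for all $x\in\cH$ and
$x^*\in\zer(S)$.
\end{assumption}

Taking $x-x^*$ nonzero and supported in one block shows that $\mu\le L$.

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:S} and~\ref{as:mu} hold, let $x^*\in\zer(S)$, and let
$\alpha_k\equiv\alpha\in(0,2\mu/c^2)$. Then
\[
  \|x^k-x^*\|^2\le q^k\|x^0-x^*\|^2,\qquad
  q:=\frac{1}{1+2\alpha\mu-c^2\alpha^2}<1.
\]
\end{theorem}

\begin{proof}
With $u=x^k-x^*$, relations \eqref{eq:de} and \eqref{eq:err} give
\begin{align*}
  \|x^{k-1}-x^*\|^2
  &=\|u\|^2+2\alpha\ip{s+e}{u}+\|d\|^2\\
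  &\ge(1+2\alpha\mu)\|u\|^2-2c\alpha\|d\|\|u\|+\|d\|^2\\
  &\ge(1+2\alpha\mu-c^2\alpha^2)\|u\|^2.\qedhere
\end{align*}
\end{proof}

This contains \cite[Theorem 3.6]{CWY}, which gives the factor $1-\alpha\mu^2/2$
for a step size satisfying
$\alpha\le\min\{\frac{1}{4mL},\frac{\mu}{4\sqrt2\,mL}\}$. Indeed, since
$\mu\le L\le2$, such a step size has $\alpha\mu\le\frac14$ and
$c^2\alpha\le\frac12\mu$, so that
\[
  q\le\bigl(1+\tfrac32\alpha\mu\bigr)^{-1}\le1-\alpha\mu\le1-\tfrac12\alpha\mu^2.
\]

\subsection{The metric of primal-dual updates}
In the primal-dual applications of \cite[Section 3.3]{CWY}, the operator $I-S$ is
nonexpansive for another inner product $\ip{x}{y}_M=\ip{x}{My}$, in which the
blocks need not be orthogonal. Here $M$ is self-adjoint and
$\lambda\|x\|^2\le\|x\|_M^2\le\kappa\lambda\|x\|^2$ for some $\lambda>0$ and
$\kappa\ge1$.

We continue to measure $L$ in the product norm, so now $L\le2\sqrt{\kappa}$. The
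derivation of \eqref{eq:err} used only the definition of $L$. It therefore
remains valid and implies
\[
  \|e\|_M\le L\sqrt{\kappa m}\,\|d\|_M.
\]
The proofs that follow \eqref{eq:err} work in any inner product. Hence
Theorem~\ref{thm:main}, Corollary~\ref{cor:rate}, and Theorem~\ref{thm:fixed}
hold with their assumptions and conclusions read in the $M$-inner product, and
with $c=L\sqrt{\kappa m}$.

\section{Conclusion}\label{sec:conclusion}
An epoch of cyclic coordinate updates is a proximal step with a relative error
of order $\alpha_k$. Cocoercivity reduces the effect of this error to order
$\alpha_k^3$, for the residual as well as for the distance to a solution. Weak
convergence and a last-iterate rate then follow from monotonicity, as they do
for the exact proximal point iteration.

\end{document}
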